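# Kernel Mean Estimation in High Dimension: The Exact Gain over the Empirical Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage estimators of the kernel mean were proposed for "large $d$, small $n$" problems. We determine how much any estimator can gain over the empirical average in this regime. Suppose the data satisfy a Poincaré inequality on $\mathbb R^d$ with constant one, the kernel is Gaussian with $d^{1/2+\varepsilon}\le\sigma^2\le Cd$, and $L=d/\sigma^2$. The worst-case relative RKHS risk of the empirical average is asymptotically $(e^L-1)/n$. We prove that the minimax risk is asymptotically $(L+L^2/2!+\dots+L^q/q!)/n$ when $\max(L,d^{q-1})\ll n\ll\sigma^2d^{q-1}$, and we find its order at all other polynomial sample sizes. The gain is a constant factor at the median-heuristic bandwidth and becomes exponential at narrower bandwidths. It is attained by an explicit estimator that is as cheap to evaluate as the empirical average. The threshold $\sigma^2\asymp\sqrt d$ is sharp. For radial kernels at scale $\sqrt d$ we also find the exact constant, and attain it with an estimator that loses nothing, to first order, on any distribution.

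## 1 Introduction

We study how accurately the kernel mean $\mu=\int k(x,\cdot)\,dP(x)$ of a distribution $P$ on $\mathbb R^d$ can be estimated when $d$ is large. The usual estimate from an i.i.d. sample is $\hat\mu=\frac1n\sum_ik(X_i,\cdot)$. If $k(x,x)=1$, its mean squared error in the reproducing kernel Hilbert space (RKHS) $\mathscr H$ is $\Delta=(1-\|\mu\|^2)/n$.

Muandet et al. (2016) asked whether $\hat\mu$ can be beaten under mild nonparametric assumptions. They showed that the best deterministic multiple of $\hat\mu$ is $(1-\alpha_*)\hat\mu$, with $\alpha_*=\Delta/(\Delta+\|\mu\|^2)$. Its risk is
$$\Delta_{\alpha_*}=(1-\alpha_*)\Delta=\alpha_*\|\mu\|^2.\tag{1}$$
Their data-driven estimators B-KMSE and R-KMSE attain (1) up to $O(n^{-3/2})$. Utpala and Sriperumbudur (2022) improved the remainder for the former to $O(n^{-2})$. By (1), the fraction of risk saved equals the relative error that remains, so the gain disappears once the estimate is accurate. Muandet et al. also observed experimentally that the gain grows with the input dimension, and left this unexplained.

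Other proposals use spectral filters (Muandet et al., 2014) or smooth the sample (Xia et al., 2021). Blanchard et al. (2024) obtain first-order gains by borrowing data from related distributions. On the negative side, the rate $n^{-1/2}$ cannot be improved (Tolstikhin et al., 2017; Cribeiro-Ramallo et al., 2026). These results do not determine how far $\hat\mu$ is from optimal, given a single sample, as $d$ grows.

We answer this question for distributions satisfying a Poincaré inequality. A moment tensor of order $j$ has about $d^j$ entries, and $\hat\mu$ pays for estimating all of them. Under a Poincaré inequality, however, the *cumulant* tensor of each order $j\ge2$ has squared norm only $O(d)$. It is therefore worth estimating only when $n\gg d^{j-1}$. Our estimator sets the other cumulants to zero and rebuilds the high moments from the low ones.

Discarding high cumulants is an old device (McCullagh, 1987), and kernel-weighted log-polynomial fits appear in local likelihood estimation (Loader, 1996). High-dimensional Taylor expansions of kernels were used by El Karoui (2010). They yield thresholds at polynomial sample sizes for kernel ridge regression (Ghorbani et al., 2021) and two-sample tests (Yan and Zhang, 2023). Those thresholds describe particular procedures, whereas ours concern all estimators.

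### 1.1 Contributions

1. In Section 2 we construct a cumulant shrinkage estimator, C-KMSE, and bound its risk in finite samples (Theorem 2).
2. In Section 3 we prove the main result (Theorem 4). It gives the order of the minimax risk at every polynomial sample size, and its exact constant when variance dominates bias.
3. We show that reweighting the sample cannot give the exponential gain, even with oracle weights (Theorem 5). We also show that the exponent in the condition $\sigma\gtrsim d^{1/4}$ is sharp (Theorem 6).
4. In Section 4 we find the exact constant for general radial kernels. The estimator attaining it has risk at most $\Delta+o(1/n)$ uniformly over all distributions (Theorem 7).

## 2 Cumulant Shrinkage Estimators

### 2.1 Definitions & Notation

Vectors and tensors carry their Euclidean norms, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable or vector. The risk is $R(\mu,\tilde\mu)=\mathbb E\|\tilde\mu-\mu\|_{\mathscr H}^2$.

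Let $\mathscr P_d$ be the class of distributions on $\mathbb R^d$ such that
$$\operatorname{Var}f(X)\le\mathbb E|\nabla f(X)|^2\quad\text{for all }f\in C^1.\tag{2}$$
It contains all 1-strongly log-concave distributions. The inequality is preserved by products and 1-Lipschitz images (Bakry et al., 2014). The mean $m$ and covariance $\Sigma\preceq I$ are unknown. By Bobkov and Ledoux (1997), (2) implies
$$\mathbb Ee^{f(X)-\mathbb Ef(X)}\le3\quad\text{for every 1-Lipschitz }f.\tag{3}$$

Until Section 4, $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$. We write
$$s=\sigma^2,\quad L=\frac ds,\quad\lambda=\frac{\operatorname{tr}\Sigma}s\le L,\quad\rho=\frac{\sqrt d}s,\quad e_q(x)=\sum_{j=1}^q\frac{x^j}{j!}.$$
For a fixed integer $q\ge1$ and fixed $\varepsilon\in(0,\frac12)$ and $C_0\ge1$, we consider the regime
$$d^{1/2+\varepsilon}\le s\le C_0d,\qquad d^{q-1}\le n\le d^q.\tag{4}$$
Constants $C,c>0$ depend only on fixed parameters, including moment orders. They never depend on $d,n,s$ or $P$. Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$.

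### 2.2 Shrinking the Cumulants

Let $\mathcal F$ be the RKHS of $e^{\langle u,v\rangle}$. Its elements are the series $H(u)=\sum_j\langle T_j,u^{\otimes j}\rangle/j!$ with symmetric $T_j$, normed by $\|H\|^2=\sum_j\|T_j\|^2/j!$. The Taylor truncation $[H]_q$ at degree $q$ is an orthogonal projection. For each centre $z\in\mathbb R^d$,
$$(U_zH)(y)=k(z,y)\,H\big((y-z)/\sigma\big)$$
is an isometry of $\mathcal F$ onto $\mathscr H$ (see Steinwart et al., 2006). With $\xi=(X-z)/\sigma$ and $w=e^{-|\xi|^2/2}$,
$$\mu=U_zF,\qquad F(u)=\mathbb E\big[we^{\langle\xi,u\rangle}\big].$$
The derivatives of $\log F$ at zero are the cumulants of $\xi$ under $P$ reweighted by $w$.

Fix an integer $K\ge q/\varepsilon$. Let $z$ be the mean of the first $n_0=\lceil\sqrt{nL}\rceil$ observations. Let $\hat F$ be the empirical version of $F$ computed from the other $n_1=n-n_0$. The **C-KMSE** is
$$\tilde\mu=U_z\Psi(\hat F),\qquad\Psi(H)=\big[\exp\big([\log H]_q\big)\big]_K.\tag{5}$$

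It rests on the following estimate. The third-cumulant case is standard in stochastic localization (Eldan, 2013), and we claim no novelty for its iteration through Appell polynomials.

**Proposition 1.** *Suppose $Y$ satisfies a Poincaré inequality with constant $\Lambda$. For $j\ge1$, its cumulant tensors satisfy*
$$\|\kappa_{j+1}\|^2\le\Lambda^j(j!)^2\operatorname{tr}\operatorname{Cov}(Y).$$

*Proof.* Define $A_j(y)=\nabla_u^j\big(e^{\langle u,y\rangle}/\mathbb Ee^{\langle u,Y\rangle}\big)|_{u=0}$. Then $A_0=1$ and $\mathbb EA_j(Y)=0$ for $j\ge1$. For a symmetric tensor $T$ with slices $T_i$, we have $\partial_i\langle T,A_j\rangle=j\langle T_i,A_{j-1}\rangle$. The Poincaré inequality and induction give
$$\mathbb E\langle T,A_j(Y)\rangle^2\le\Lambda^j(j!)^2\|T\|^2.$$
The $i$th slice of $\kappa_{j+1}$ is $\mathbb E[Y_iA_j(Y)]$. By Cauchy–Schwarz its squared norm is at most $\Lambda^j(j!)^2\operatorname{Var}Y_i$. Sum over $i$. ∎

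**Theorem 2.** *Assume (4), $d\ge C$ and $n\ge CL$, and put $\delta=(L^q/n)^{1/2}$. For every $P\in\mathscr P_d$,*
$$\frac{\sqrt{R(\mu,\tilde\mu)}}{\|\mu\|}\le\sqrt{\frac{e_q(\lambda)}n}+C\delta\sqrt{\rho+\delta}+C\sqrt{\frac d{s^{q+1}}}.\tag{6}$$

*Proof.* See Section 5.2. ∎

**Remark 3.**

(i) Taylor truncation commutes with restriction to lines through zero. Evaluating $\tilde\mu(y)$ therefore needs only the weighted moments, up to order $q$, of the scalars $\langle X_i-z,y-z\rangle$. This costs $O(nd)$ operations, as for $\hat\mu(y)$.

(ii) The proof uses $d$ only as an upper bound for $\operatorname{tr}\Sigma$, so $d$ may be an effective dimension. Every isotropic log-concave law has Poincaré constant $O(\log d)$ (Klartag, 2023). After rescaling, Theorem 2 covers all these laws with effective dimension of order $d/\log d$.

(iii) Simply dropping the high-degree terms of $\hat F$ would not suffice. For standard Gaussian data and $s=d$, the degree-four term of $F$ has squared norm of order $d^{-2}$. This exceeds $1/n$ when $n\gg d^2$.

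## 3 The Minimax Risk

Since $\|\mu\|$ can be exponentially small, we normalize by it:
$$\mathcal R_n=\inf_T\sup_{P\in\mathscr P_d}\frac{R(\mu,T)}{\|\mu\|^2}.$$
The infimum is over all estimators. The zero estimator shows that $\mathcal R_n\le1$.

**Theorem 4.** *Assume (4).*

*(i) The empirical average satisfies $\sup_{P\in\mathscr P_d}\Delta/\|\mu\|^2=(1+o(1))(e^L-1)/n$.*

*(ii) If $\max(L,d^{q-1})\ll n\ll\sigma^2d^{q-1}$, then*
$$\mathcal R_n=\frac{1+o(1)}n\Big(L+\frac{L^2}{2!}+\dots+\frac{L^q}{q!}\Big),$$
*and C-KMSE attains this value.*

*(iii) Throughout (4), for large $d$,*
$$\mathcal R_n\asymp\min\Big\{1,\frac{L^q}n\Big\}+\frac d{\sigma^{2q+2}}.$$

*The lower bounds already hold over 1-strongly log-concave distributions.*

*Proof.* See Section 5.3. ∎

Thus the minimax risk is a partial sum of the exponential series that gives the empirical risk. Part (iii) also shows plateaus: between $n=\sigma^2d^{q-1}$ and $n=d^q$, more data improve the minimax risk by at most a constant factor.

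**Example (median heuristic).** Take $\operatorname{tr}\Sigma\asymp d$. The population median heuristic gives $\sigma^2\approx2\operatorname{tr}\Sigma$, that is, $\lambda\approx\frac12$. For $d^{q-1}\ll n\ll d^q$, the risk ratio of C-KMSE to $\hat\mu$ is asymptotically at most $e_q(\lambda)/(e^\lambda-1)$. By Theorem 7(iii) below, these ratios are optimal.

| Bandwidth | $\lambda$ | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|---|
| median | 1/2 | 0.771 | 0.963 | 0.996 |
| half the median | 2 | 0.313 | 0.626 | 0.835 |
| a quarter of the median | 8 | 0.003 | 0.013 | 0.042 |

### 3.1 Comparison with Reweighting Estimators

B-KMSE, R-KMSE, S-KMSE and the spectral filtering estimators all have the form $\sum_i\beta_ik(X_i,\cdot)$. At narrow bandwidths, no estimator of this form improves on (1).

**Theorem 5.** *Assume (4), and let $P\in\mathscr P_d$ vary with $d$ so that $\lambda\to\infty$. With probability tending to one,*
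$$\min_{\beta\in\mathbb R^n}\Big\|\sum_i\beta_ik(X_i,\cdot)-\mu\Big\|^2\ge(1-o(1))\frac{e^\lambda}{n+e^\lambda}\|\mu\|^2=(1-o(1))\Delta_{\alpha_*}.$$

*Proof.* See Section 5.4. ∎

For example, let $\sigma=d^{1/3}$ and $\operatorname{tr}\Sigma\asymp d$. At every polynomial sample size, all reweightings have relative loss at least $1-o(1)$. The relative risk of C-KMSE tends to zero once $n\gg d^{1/3}$.

### 3.2 The Critical Bandwidth

**Theorem 6.** *(i) If $\sigma^2\le d$, then $\mathcal R_n\le C(\rho+\sqrt{L/n})$ for a universal $C$.*

*(ii) If $1\le\sigma^2\le\sqrt d/80$ and $n\le e^{L/80}$, then $\mathcal R_n\ge1-7e^{-L/80}$.*

*Proof.* See Section 5.5. ∎

When $\sigma$ is a large multiple of $d^{1/4}$, a sample of size $\sqrt d$ gives small relative error. When it is a small multiple, $e^{\sqrt d}$ observations are essentially useless in the worst case.

## 4 Radial Kernels and Arbitrary Distributions

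Consider
$$k(x,y)=\psi\Big(\frac{|x-y|^2}{2d}\Big),\qquad\psi(t)=\int e^{-at}\,d\nu(a),$$
where $\nu$ is a fixed probability measure on $(0,\infty)$. By Schoenberg (1938), this covers every continuous normalized radial kernel that vanishes at infinity and is positive definite in all dimensions. Examples are the Gaussian, Laplace, Matérn and inverse multiquadric kernels.

Put $t_P=\operatorname{tr}\Sigma/d$ and
$$B_q(t)=\sum_{j=1}^q\frac{(-t)^j}{j!}\psi^{(j)}(t)=\int e^{-at}e_q(at)\,d\nu(a).$$
For $t>0$, $B_q(t)$ increases strictly with $q$ to $B_\infty(t)=1-\psi(t)$.

**Theorem 7.** *Let $d^{q-1}\ll n\ll d^q$. There is an estimator $\mu^\dagger$, using no knowledge of $P$, with the following properties.*

*(i) Uniformly over all distributions on $\mathbb R^d$, $R(\mu,\mu^\dagger)\le\Delta+o(1/n)$.*

*(ii) Uniformly over $P\in\mathscr P_d$,*
$$\mathbb E\big(n\|\mu^\dagger-\mu\|^2-B_q(t_P)\big)_+\to0,\qquad\mathbb E\big|n\|\hat\mu-\mu\|^2-B_\infty(t_P)\big|\to0.$$

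*(iii) The function $B_q$ is optimal. For every nonempty open interval $I\subset(0,1)$,*
$$\liminf_{d\to\infty}\ \inf_T\sup_{P\in\mathscr P_d:\ t_P\in I}\big(nR(\mu,T)-B_q(t_P)\big)\ge0.$$

*Proof.* See Section 5.6. ∎

If $t_P$ stays away from zero, (ii) shows that $\mu^\dagger$ beats $\hat\mu$ on the observed sample with probability tending to one. Muandet et al. (2016) studied this probability of improvement by simulation.

## 5 Proofs

### 5.1 Preliminary Estimates

Symmetrization does not increase the norm of a tensor. Hence homogeneous elements of $\mathcal F$ of degrees $i$ and $j$ satisfy
$$\|H_iH'_j\|^2\le\tbinom{i+j}i\|H_i\|^2\|H'_j\|^2.$$
So multiplication of polynomials of bounded degree is bounded uniformly in $d$.

The map $\Psi$ is positively homogeneous and depends only on $[H]_q$. Let $H_j$ be the degree-$j$ part of $H$. Expanding (5) shows that $\Psi(H)-[H]_q$ is a fixed linear combination of the terms
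$$H(0)^{1-l}H_{j_1}\cdots H_{j_l},\qquad l\ge2,\quad1\le j_i\le q,\quad\textstyle\sum_ij_i\le K.$$
Suppose $H,H'$ have degree at most $q$, have constant terms at least $\frac12$, and lie within $\eta$ of the constant $1$. Replacing one factor at a time gives
$$\|\Psi(H)-\Psi(H')-(H-H')\|\le C\eta(1+\eta)^K\|H-H'\|.\tag{7}$$
With $M=\max_i|\xi_i|$ we have $\|\hat F_j\|\le\hat F(0)M^j$, so the expansion also gives
$$\|\Psi(\hat F)\|\le C\hat F(0)(1+M)^K.\tag{8}$$

Write $b=|z-m|/\sigma$ and $Z=F(0)=\mu(z)\le\|\mu\|$.

**Lemma 8.** *Fix $p\ge2$ and an integer $K\ge0$. Let $P\in\mathscr P_d$, $s\le C_0d$ and $\rho\le c$. Let $z$ be deterministic with $b\le1$.*

*(a) We have $\big\||\xi|^2-\lambda-b^2\big\|_p\le C\rho$ and $\|we^{(\lambda+b^2)/2}-1\|_p\le C\rho$. Hence $\|w/Z-1\|_p\le C\rho$.*

*(b) We have $\|F-[F]_K\|^2\le CZ^2(\rho+b^2)^{K+1}$. Moreover $\|\mu\|^2=e^{-\lambda}(1+O(\rho))$.*

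*(c) If $K\ge q$, then $\|[F]_q/Z-1\|\le C(b+\rho)$ and $\|\Psi(F)-[F]_K\|\le CZ\sqrt{d/s^{q+1}}$.*

*Proof.* Call a term negligible if it is $O(d^Ce^{-c\sqrt d})$. Since $s\le C_0d$, such terms are absorbed by any fixed power of $\rho$ and by $\sqrt{d/s^{q+1}}$.

(a) The function $|X-z|$ is 1-Lipschitz and has mean at most $(1+\sqrt{C_0})\sqrt d$. By (3), its square fluctuates by at most $C\sqrt d$ in $L^p$. This is the first bound.

Put $r_0=(3+\sqrt{C_0})\sqrt d$ and $\mathcal T=\{|X-z|>r_0\}$, so that $P(\mathcal T)\le3e^{-2\sqrt d}$. Define $W(x)=|x-z|^2/2s$ for $|x-z|\le r_0$, and $W(x)=(2r_0|x-z|-r_0^2)/2s$ otherwise. Then $W$ is $C^1$ and $C\rho$-Lipschitz. Its mean differs negligibly from $(\lambda+b^2)/2$.

With $\bar w=e^{-W(X)}$ and $Z_0=e^{-(\lambda+b^2)/2}$, (3) gives $\|\bar w/Z_0-1\|_p\le C\rho$. The second bound follows because $0\le\bar w-w\le Z_0\mathbf 1_{\mathcal T}$.

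(b) Let primes denote an independent copy, and put $A=\langle\xi,\xi'\rangle$. Then
$$\|F-[F]_K\|^2=\mathbb E\Big[ww'\sum_{j>K}\frac{A^j}{j!}\Big]\le\mathbb E\big[ww'e^{|A|}\min(1,|A|^{K+1})\big].$$
We have $ww'e^{|A|}\le1$, and $Z^2\ge e^{-L-1}\ge e^{-\sqrt d-1}$ by Jensen's inequality. So the event $|X'-z|>r_0$ contributes a negligible multiple of $Z^2$. On its complement, write
$$A=\frac{\langle X-m,X'-z\rangle}s+\frac{\langle m-z,X'-m\rangle}s+b^2.$$
Given $X'$, the first term is centred and $C\rho$-Lipschitz in $X$. The second is centred and $C\rho$-Lipschitz in $X'$. By (3), on this event $A$ has fixed-order moment norms at most $C(\rho+b^2)$, and those of $e^{|A|}$ are at most $C$. Hölder's inequality and (a) give the claim. Taking $z=m$ and $K=0$ gives the formula for $\|\mu\|^2$.

(c) The law $\bar P\propto\bar wP$ has Poincaré constant at most $4$, by a standard perturbation argument. Given $f$, choose a constant $a$ such that $h=(f-a)e^{-W/2}$ has $P$-mean zero. Since $|\nabla W|\le1$,
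$$\|h\|_2\le\|\nabla h\|_2\le\|e^{-W/2}\nabla f\|_2+\tfrac12\|h\|_2,$$
which proves the assertion. By Cauchy–Schwarz and the proof of (a), the covariance of $\bar P$ has trace at most $Cd$, and its mean is within $C\rho$ of $m$.

Let $\bar F=\mathbb E\big[\bar w\,[e^{\langle\xi,\cdot\rangle}]_K\big]$. Then $\bar F=\bar F(0)[\exp(g_1+\dots+g_K)]_K$, where $g_j$ is the cumulant term of degree $j$. The bound on the mean and Proposition 1 give
$$\|g_1\|\le b+C\rho,\qquad\|g_j\|^2\le Cd/s^j\quad(2\le j\le K).$$
Thus $\|\bar F/\bar F(0)-1\|\le C(b+\rho)$. The map $\Psi$ deletes $g_{q+1},\dots,g_K$, so $\|\Psi(\bar F)-\bar F\|\le CZ\sqrt{d/s^{q+1}}$. Finally,
$$\|\bar F-[F]_K\|\le CZ_0\,\mathbb E[(1+|\xi|)^K\mathbf 1_{\mathcal T}]$$
is a negligible multiple of $Z$. Using (7), both bounds transfer to $F$. ∎

### 5.2 Proof of Theorem 2

For $q\ge2$, (4) gives $\delta^2\le d^{-q\varepsilon}$. For $q=1$, the assumption $n\ge CL$ gives $\delta\le1$. In both cases $4L\le n_0\le n/2$ and $n_0/n\le C\sqrt{L/n}\le C\delta$.

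We use the Marcinkiewicz–Zygmund inequality. For $p\geq2$, an average of $l$ i.i.d. centred Hilbert space vectors has $L^p$ norm at most $C/\sqrt l$ times that of one summand.

**The centre.** The variable $\sqrt{n_0}|z-m|$ is a 1-Lipschitz function of the first $n_0$ observations, with mean at most $\sqrt d$. Also $\sqrt{n_0}\sigma\ge2\sqrt d$. Therefore
$$\|b\|_p\le C(L/n)^{1/4}\le C\sqrt\delta,\qquad\Pr(b>1)\le3e^{-\sqrt d}.\tag{9}$$

**The noise.** Condition on $z$ with $b\le1$, and put $N=[\hat F-F]_q/Z$. Its second moment is at most
$$n_1^{-1}\big(\operatorname{Var}(w/Z)+\mathbb E[(w/Z)^2e_q(|\xi|^2)]\big).$$
Lemma 8(a) therefore gives, conditionally on $z$,
$$\mathbb E\|N\|^2\le\frac{e_q(\lambda)+C(\rho+b^2)L^q}{n_1},\qquad\|N\|_p\le C\delta,\qquad\|N(0)\|_p\le C\rho.\tag{10}$$

**The remainder.** On the event $\{b\le1,\ N(0)\ge-\frac12\}$, apply (7) to $[F]_q/Z+N$ and $[F]_q/Z$. Together with Lemma 8(b,c), this gives
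$$\frac{\|\Psi(\hat F)-F-ZN\|}Z\le C(b+\rho+\|N\|)(1+\|N\|)^K\|N\|+C\sqrt{\frac d{s^{q+1}}}+C(\rho+b^2)^{\frac{K+1}2}.$$
Here $K\ge2$ and $\rho^{K+1}\le d^{-q}\le Cd/s^{q+1}$.

Off this event we use (8), noting that all fixed moments of $M$ are polynomially bounded in $d$.

- If $b\le1$ and $N(0)<-\frac12$, then $\hat F(0)\le\|\mu\|$. By (10), this event has probability $O(d^{-\varepsilon p})$ for every fixed $p$.
- If $b>1$, we use $\hat F(0)\le1$, the probability bound in (9), and $\|\mu\|^2\ge e^{-L}=e^{-\rho\sqrt d}$.

By Cauchy–Schwarz, both contributions, divided by $\|\mu\|^2$, decay faster than any power of $d$. We conclude that
$$\tilde\mu-\mu=U_z(ZN)\mathbf 1_{\{b\le1\}}+r,\qquad\|r\|_2\le C\|\mu\|\Big(\delta\sqrt{\rho+\delta}+\sqrt{d/s^{q+1}}\Big).\tag{11}$$
By (9), (10) and $Z\le\|\mu\|$, the first term has second moment at most $\|\mu\|^2\big(e_q(\lambda)/n+C(\rho+\delta)\delta^2\big)$. This proves (6). ∎

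### 5.3 Proof of Theorem 4

Part (i) follows from Lemma 8(b), since $\lambda\le L$ with equality for the standard Gaussian. The upper bounds follow from Theorem 2, or from the zero estimator when $n<CL$. In (ii), $\delta\to0$ and $d/s^{q+1}\ll\delta^2$, so the last two terms of (6) are $o(\delta)$.

For the lower bounds, we prove that for bandwidths as in (4),
$$\mathcal R_n\ge(1-o(1))\frac{e_q(L)}n\quad\text{whenever}\quad\max(L,d^{q-1})\ll n\le d^{q+1}.\tag{12}$$

**A family of distributions.** Fix $\tau\in(0,1)$. Choose $h>0$ such that $nh^2\to\infty$ and $\zeta^2:=h^2\max(L,d^{q-1})\to0$. For $S\subset\{1,\dots,d\}$ write $y_S=\prod_{i\in S}y_i$, and put
$$f_\theta(y)=\sum_{1\le|S|\le q}\theta_Sy_S.$$
Let $Y$ have density proportional to $\exp(-|y|^2/2+f_\theta(y))$ on the ball $|y|\le2\sqrt d$. Let $P_\theta$ be the law of $X=\sqrt\tau Y$.

Under the prior $\pi$, the $\theta_S$ are independent with density $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$. This density has Fisher information $C/h^2$ and Poincaré constant at most $Ch^2$.

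Consider the symmetric $j$-linear form associated with the degree-$j$ part of $f_\theta$. At fixed unit vectors it equals $\sum_S\theta_Sa_S$ with $\sum_Sa_S^2\le1$. Apply Hoeffding's inequality and take a union bound over a $1/(2j)$-net in each argument. All these forms then have norm at most $Ch\sqrt d$ on a set $\mathcal G$ with $\pi(\mathcal G)\ge1-e^{-d}$.

For $\theta\in\mathcal G$, throughout the ball,
$$|f_\theta|\le C\zeta d,\qquad\|\nabla^2f_\theta\|_{\rm op}\le C\zeta.$$
So for large $d$, $P_\theta$ is 1-strongly log-concave and belongs to $\mathscr P_d$.

For these $\theta$, the law of $Y$ has relative entropy at most $C\zeta d$ with respect to the standard Gaussian conditioned on the ball. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$, valid for 1-strongly log-concave reference measures, puts the two laws at Wasserstein distance $o(\sqrt d)$. On the ball, the map $y\mapsto(y_S)_{|S|=j}$ is bounded by $Cd^{j/2}$ and is $Cd^{(j-1)/2}$-Lipschitz. Hence, uniformly on $\mathcal G$,
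$$V_j(\theta):=\sum_{|S|=j}\operatorname{Var}_\theta Y_S=(1+o(1))\frac{d^j}{j!},\qquad\mathbb E_\theta\Big|\frac{|Y|^2}d-1\Big|\to0.\tag{13}$$

**The mean is small.** Let $\bar y=\mathbb E_\theta Y$. Sign symmetry gives $\mathbb E_\pi\bar y=0$, and $\partial_{\theta_S}\bar y=\operatorname{Cov}_\theta(Y,Y_S)$. The Poincaré inequality for $\pi$ yields
$$\mathbb E_\pi|\bar y|^2\le Ch^2\sum_{j=1}^q\mathbb E_\pi\|\operatorname{Cov}_\theta(Y,Y^{\otimes j})\|^2.$$
Each covariance is a sum of tensor products of cumulants, over the partitions of $\{0,\dots,j\}$ in which $0$ is not a singleton. On $\mathcal G$, a block of size at least two has squared norm at most $Cd$, by Proposition 1. A singleton has squared norm $|\bar y|^2$. The complement of $\mathcal G$ contributes at most $Ch^2d^{q+1}e^{-d}$. Therefore
$$\mathbb E_\pi|\bar y|^2\le Ch^2d\;\mathbb E_\pi\big(\sqrt d+|\bar y|^2\big)^{q-1}.$$
For $q=1$, the right side is at most $C\zeta^2s$. For $q\ge2$, the bound $|\bar y|^2\le4d$ makes it at most $C\zeta^2(\sqrt d+\mathbb E_\pi|\bar y|^2)$. In both cases $\mathbb E_\pi|\bar y|^2=o(s)$.

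**An information inequality.** We use the van Trees argument (Gill and Levit, 1995). By projecting onto the unit ball, we may assume $\|T\|\le1$. Let $v_S\in\mathscr H$ be orthogonal, let $\omega(\theta)>0$ be smooth, and let $p_\theta$ be the density of the sample. Put $D_S=\partial_{\theta_S}\log(p_\theta\pi\omega)$. Integration by parts in $\theta_S$ gives
$$\mathbb E[\omega\langle T-\mu_\theta,v_S\rangle D_S]=\mathbb E[\omega\operatorname{Cov}_\theta(Y_S,v_S(X))],$$
where expectations now include the prior. Summing over $S$ and applying Cauchy–Schwarz,
$$\mathbb E\big[\omega^2\|T-\mu_\theta\|^2\big]\ge\frac{\big(\mathbb E[\omega\sum_S\operatorname{Cov}_\theta(Y_S,v_S(X))]\big)^2}{\sum_S\|v_S\|^2\,\mathbb ED_S^2}.\tag{14}$$
The sample score is centred given $\theta$ and has variance $n\operatorname{Var}_\theta Y_S$. So if $\sum_{|S|=j}\mathbb E(\partial_{\theta_S}\log\omega)^2=O(d^j)$, then (13) and $nh^2\to\infty$ imply
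$$\sum_{|S|=j}\mathbb ED_S^2=(1+o(1))\frac{nd^j}{j!}.\tag{15}$$

**Application.** Take $\omega=e^{\lambda_\theta/2}\le e^{2L}$. Then $\partial_{\theta_S}\log\omega=\operatorname{Cov}_\theta(Y_S,|X-m_\theta|^2)/2s$. On $\mathcal G$, (2) bounds its square by $\rho^2\operatorname{Var}_\theta Y_S$. Elsewhere it is polynomially bounded. Thus (15) holds.

Take $v_S=(\tau/s)^{|S|/2}U_0(u_S)$. These vectors are orthogonal and satisfy
$$\|v_S\|^2=(\tau/s)^{|S|},\qquad v_S(X)=(\tau/s)^{|S|}wY_S,\qquad w=k(0,X).$$
The denominator in (14) is therefore $(1+o(1))\,n\,e_q(\tau L)$. For the numerator,
$$\omega\sum_{|S|=j}\operatorname{Cov}_\theta(Y_S,wY_S)=V_j(\theta)+O\big(d^j\,\mathbb E_\theta|\omega w-1|\big).$$

Put $b=|m_\theta|/\sigma$. On $\mathcal G$ we have $\mathbb E_\theta|\omega w-1|\le C(\rho+b^2)$. For $b\le1$ this follows from Lemma 8(a). For $b>1$ it follows from $\omega\mathbb E_\theta w\le\omega\|\mu_\theta\|\le C$. Since $\mathbb E_\pi b^2\to0$ and $e^{2L-d}\to0$, the numerator is $(1+o(1))e_q(\tau L)^2$.

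The complement of $\mathcal G$ contributes at most $4e^{4L-d}=o(1/n)$ to the left side of (14). On $\mathcal G$, $\omega^2=(1+o(1))/\|\mu_\theta\|^2$. Hence $\mathcal R_n\ge(1-o(1))\tau^qe_q(L)/n$. Letting $\tau\uparrow1$ proves (12), and with it (ii).

**Part (iii).** Arguing by contradiction, (12) gives a constant $C_1$ such that $\mathcal R_n\ge e_q(L)/(2n)$ whenever $d\ge C_1$ and $C_1\max(L,d^{q-1})\le n\le d^{q+1}$.

The minimax risk is nonincreasing in $n$. Increasing the sample size to $\lceil C_1\max(n,L)\rceil$ gives the first term in (iii). Increasing it to a large constant times $d^q$, and using the same statement with $q+1$, gives $\mathcal R_n\ge cL^{q+1}/d^q=cd/s^{q+1}$. ∎

### 5.4 Proof of Theorem 5

Take $z=m$ and fix an integer $J>2q/\varepsilon$. By Lemma 8(a) and (3), $|\xi_i|^2-\lambda$ and $\langle\xi_i,\xi_l\rangle$, for $i\ne l$, have $L^p$ norms $O(\rho)$ for every fixed $p$. By a union bound, all are at most $\sqrt\rho$ in absolute value with probability tending to one.

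On this event, consider the Gram matrix of the vectors $e^{\langle\xi_i,\cdot\rangle}-[e^{\langle\xi_i,\cdot\rangle}]_J$. Its diagonal entries are $(1+o(1))e^\lambda$, because $\lambda\to\infty$. Its other entries are $O(\rho^{(J+1)/2})=o(1/n)$. Its least eigenvalue is thus at least $(1-o(1))e^\lambda$.

Given $\beta$, put $x=\sum_i\beta_iw_i/Z$, so that $\sum_i\beta_i^2w_i^2\ge x^2Z^2/n$. Projecting the error onto degree zero and degrees above $J$ gives
$$\Big\|\sum_i\beta_ik(X_i,\cdot)-\mu\Big\|\ge Z\sqrt{(1-x)^2+(1-o(1))\frac{x^2e^\lambda}n}-\|F-[F]_J\|.$$
The expression under the root has minimum $(1-o(1))e^\lambda/(n+e^\lambda)$ over $x$. By Lemma 8(b), the last term is $o(Z/\sqrt n)$ and $Z\sim\|\mu\|\sim e^{-\lambda/2}$. The comparison with $\Delta_{\alpha_*}$ follows from (1). ∎

### 5.5 Proof of Theorem 6

(i) We may assume $\rho\le c$ and $n\ge CL$, since otherwise the zero estimator suffices. Use the estimator $\hat F(0)k(z,\cdot)$. Given $z$ with $b\le1$, Lemma 8(a,b) with $K=0$ bounds its risk by $C\|\mu\|^2(\rho+b^2)$. Now $\mathbb Eb^2\le\sqrt{L/n}$. As in (9), the event $b>1$ contributes at most $12e^{L-\sqrt d}\le C\rho$ to the relative risk.

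(ii) Let $\Theta$ be uniform on the unit sphere, and let $E$ be an independent standard exponential variable. Let $P_0$ and $P_1$ be the laws of
$$\tfrac12\sqrt d\,\Theta\qquad\text{and}\qquad\big(\tfrac12\sqrt d-\tfrac14(E-L/40)_+\big)_+\Theta.$$
The Poincaré constants of $E$ and $\Theta$ are $4$ and $1/(d-1)$. By tensorization, both laws have constant at most $\frac14+\frac d{4(d-1)}\le1$. Their $n$-fold products are within $ne^{-L/40}\le e^{-L/80}$ in total variation.

The law $P_1$ has an atom at zero, and $2\sqrt d\le L/40$. Therefore
$$\|\mu_1\|\ge\mu_1(0)\ge e^{-L/40-2\sqrt d}\ge e^{-L/20}.$$
Using $\mathbb Ee^{x\langle\Theta,\Theta'\rangle}\le e^{x^2/2d}$ and $L\le d$, we also have
$$\|\mu_0\|^2\le e^{-L/4+L^2/(32d)}\le e^{-L/5}.$$

Suppose $T$ has relative risk at most one at $P_0$. Then $\mathbb E_0\|T\|^2\le4\|\mu_0\|^2$. By Markov's inequality, the event $\|T\|>e^{-L/40}\|\mu_1\|$ has probability at most $4e^{-L/20}$ under $P_0$. It therefore has probability at most $5e^{-L/80}$ under $P_1$. The relative risk at $P_1$ is at least
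$$(1-5e^{-L/80})(1-e^{-L/40})^2\ge1-7e^{-L/80}.\qquad∎$$

### 5.6 Proof of Theorem 7

**Concentration of the loss.** Let $\gamma$ be the Hilbert–Schmidt norm of the centred covariance operator of $k(X,\cdot)$. Separating diagonal and off-diagonal terms gives
$$\operatorname{Var}\big(n\|\hat\mu-\mu\|^2\big)\le16/n+2\gamma^2.\tag{16}$$
The same bound holds after any fixed orthogonal projection of $\hat\mu-\mu$. The Hoeffding decomposition gives $\gamma^2\le\operatorname{Var}k(X,X')$.

On $\mathscr P_d$, the variable $|X-X'|^2/2d$ has mean $t_P$ and variance $O(1/d)$. The function $\psi$ is bounded and uniformly continuous. Hence $\gamma_d:=\sup_{\mathscr P_d}\gamma\to0$ and $n\Delta=B_\infty(t_P)+o(1)$ uniformly. This proves the second claim in (ii).

**A preliminary estimator.** Choose $\eta\to0$ with $\eta^2\ge\max(2\gamma_d,n^{-1/4})$, and hold out $n'=\lceil\eta n\rceil$ observations. Let $\mu_a\in\mathscr H_a$ be the Gaussian kernel mean with $s=d/a$. Using the remaining observations, let $f_a$ be its C-KMSE if $a\in[1/A,A]$, and its empirical average otherwise.

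Let $f$ be the projection of $\int f_a\,d\nu(a)$ onto the unit ball of $\mathscr H$. The Gaussian feature maps together form a feature map for $k$, so
$$\ell:=\|f-\mu\|^2\le\int\|f_a-\mu_a\|_{\mathscr H_a}^2\,d\nu(a).$$
For fixed $A$, apply (9)–(11) and Lemma 8(b) to each Gaussian component, and apply (16) conditionally on its centre. Uniformly over $a\in[1/A,A]$ and $\mathscr P_d$,
$$\mathbb E\big(n\|f_a-\mu_a\|_{\mathscr H_a}^2-e^{-at_P}e_q(at_P)\big)_+\to0.$$
The other values of $a$ contribute at most $2\nu([1/A,A]^c)$ to $n\mathbb E\ell$. Letting $A\to\infty$ slowly enough, we get $\mathbb E(n\ell-B_q(t_P))_+\to0$ uniformly over $\mathscr P_d$.

**Selection.** Let $\hat\gamma$ be the empirical version of $\gamma$, and let $\hat\Delta=(1-\|\hat\mu\|^2)/n$. Let $V$ be the average of $\langle k(X_i,\cdot)-f,k(X_l,\cdot)-f\rangle$ over distinct held-out indices. Define
$$\mu^\dagger=\begin{cases}f&\text{if }\hat\gamma\le\eta^2\text{ and }V\le\hat\Delta,\\ \hat\mu&\text{otherwise.}\end{cases}$$
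Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives $\Pr(|\hat\gamma-\gamma|>\eta^2/2)\le Ce^{-c\sqrt n}$ for every $P$. Losses are at most $4$, so (i) holds when $\gamma>2\eta^2$.

Suppose $\gamma\le2\eta^2$. Expanding around $\mu$ gives $V=\ell+2\sqrt\ell\,\chi+V_0$. Here $\chi$ is the held-out mean error in the direction of $\mu-f$, and $V_0$ is a degenerate U-statistic. They satisfy
$$\mathbb E\chi^2\le\gamma/n'\le2\eta/n,\qquad\mathbb E|V_0|\le2\gamma/n'\le4\eta/n.$$
Put $\hat\ell=\|\hat\mu-\mu\|^2$. Use $2\sqrt\ell|\chi|\le\sqrt\eta\,\ell+\chi^2/\sqrt\eta$, together with (16) and $\mathbb E|\hat\Delta-\Delta|\le2n^{-3/2}$. We obtain a variable $r\ge0$ with $\mathbb Er=o(1/n)$, uniformly in $P$, such that
$$|V-\ell|\le\sqrt\eta\,\ell+r,\qquad|\hat\Delta-\hat\ell|\le r.$$
If $f$ is selected, then $(1-\sqrt\eta)\ell\le\hat\ell+2r$. This proves (i). If $V>\hat\Delta$, then $\hat\ell\le(1+\sqrt\eta)\ell+2r$. On $\mathscr P_d$, the event $\hat\gamma>\eta^2$ has probability $o(1/n)$. This proves (ii).

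**The lower bound.** Fix $\tau\in I$ and use the family of Section 5.3, with $L=1$ and $\omega=1$. By (13), $t_{P_\theta}\to\tau$ uniformly on $\mathcal G$. For a standard Gaussian vector $G$, take $v_S=\mathbb E[G_Sk(\sqrt\tau G,\cdot)]$. When $|S|=j$, Gaussian integration gives $v_S(\sqrt\tau y)=d^{-j}y_S\,\phi_{j,d}(|y|^2/d)$, where
$$\phi_{j,d}(x)=\int(a\tau)^j\Big(1+\frac{a\tau}d\Big)^{-j-d/2}\exp\Big(-\frac{a\tau x}{2(1+a\tau/d)}\Big)\,d\nu(a).$$
For $d\ge2j$, the integrand is bounded by a constant depending only on $j$. So $\phi_{j,d}(x_d)\to b_j:=(-\tau)^j\psi^{(j)}(\tau)$ whenever $x_d\to1$.

The identity $\langle v_S,v_{S'}\rangle=\mathbb E[G_{S'}v_S(\sqrt\tau G)]$ shows, by parity, that the $v_S$ are orthogonal. It also gives $\|v_S\|^2=d^{-j}(b_j+o(1))$. By (13),
$$\mathbb E_\pi\sum_{|S|=j}\operatorname{Cov}_\theta(Y_S,v_S(X))=\frac{b_j}{j!}+o(1).$$
Now (14) and (15) bound the Bayes risk below by $(B_q(\tau)-o(1))/n$. The complement of $\mathcal G$ contributes at most $4e^{-d}$. Continuity of $B_q$ gives (iii). ∎

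## 6 Conclusion and Discussion

For high-dimensional data satisfying a Poincaré inequality, the empirical kernel mean is suboptimal to first order at every polynomial sample size. Its risk is a power series in $\operatorname{tr}\Sigma/\sigma^2$, and an optimal estimator pays only for the first $\lceil\log n/\log d\rceil$ terms, plus a bias term that produces plateaus. The input dimension enters through this number of terms.

We have not determined the exact constant on the plateaus, when $n\asymp d^q$, or when $\sigma=d^{1/4+o(1)}$. Our bandwidths are deterministic, and we report no experiments. Well-separated mixtures have large Poincaré constants. Theorem 7(i) rules out a first-order loss for them, but their optimal gain remains open.

## References

- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.
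- S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107, 1997.
- J. Cribeiro-Ramallo, F. Kalinke and Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
- N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38, 2010.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- C. Loader. Local likelihood density estimation. *Ann. Statist.* 24, 1996.
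- P. McCullagh. *Tensor Methods in Statistics*. Chapman and Hall, 1987.
- K. Muandet, B. Sriperumbudur, K. Fukumizu, A. Gretton and B. Schölkopf. Kernel mean shrinkage estimators. *JMLR* 17, 2016. arXiv:1405.5505.
- K. Muandet, B. Sriperumbudur and B. Schölkopf. Kernel mean estimation via spectral filtering. *NeurIPS*, 2014.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
- I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1938.
- I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.
- I. Tolstikhin, B. Sriperumbudur and K. Muandet. Minimax estimation of kernel mean embeddings. *JMLR* 18, 2017.
- S. Utpala and B. Sriperumbudur. Shrinkage estimation of higher order Bochner integrals. arXiv:2207.06357, 2022.
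- X. Xia, S. Shan, M. Gong, N. Wang, F. Gao, H. Wei and T. Liu. Kernel mean estimation by marginalized corrupted distributions. arXiv:2107.04855, 2021.
- J. Yan and X. Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110, 2023.
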